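# Projections versus Subgradients in Nondifferentiable Constrained Minimization: The Exact Trade-off for Prescribed Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**—The adaptive level set method of Combettes and Luo finds a feasible $\varepsilon$-minimizer of a convex function, at the cost of one projection onto the feasibility set per subgradient. We study how many of these projections can be saved. Suppose that the objective is $G$-Lipschitz and can be evaluated everywhere, and that a feasible starting point lies within a known distance $\gamma$ of a solution. For every prescribed interleaving of subgradients and projections, we compute exactly the smallest worst-case error of a deterministic method in high dimension, and we give an algorithm that attains it. With $n=G\gamma/\varepsilon>1$ and any integer $m\ge1$, it suffices to perform $\lceil (n-1)/2+(n^2-1)/m\rceil$ projections, each preceded by $m$ subgradients. In high dimension, every deterministic method needs $(n-1)/2$ projections and $n^2-1$ subgradients, and it cannot approach both limits at once, even if it orders its calls adaptively. A random order gives expected error at most $\varepsilon$ with at most $2n+2\ln n$ projections and fewer than $n^2$ subgradients on average. We also give a version that needs no Lipschitz constant and loses only constant factors.

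**Keywords**—Image recovery, minimax complexity, nondifferentiable optimization, projection, subgradient method.

## I. Introduction

Many restoration and denoising tasks take the form

$$\text{minimize } J(x)\ \text{ over } x\in S,\tag{1}$$

where $J\colon\mathbb R^N\to\mathbb R$ is a convex, possibly nondifferentiable cost and the closed convex set $S$ encodes what is known about the image. Put $\alpha^*=\inf J(S)$. An *$\varepsilon$-solution* is a point $x\in S$ with $J(x)\le\alpha^*+\varepsilon$.

Combettes and Luo [2] treat (1) by an adaptive level set method. Their main theorem [2, Thm. 4] asserts that it produces an $\varepsilon$-solution if $S$ is compact and infeasible levels are eventually detected. They obtain this detection from a bound $\gamma$ on the distance to the solution set. Each iteration projects onto $S$, which is expensive when $S$ is complicated, and they name this dependence on projections as a priority for further work.

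Let $G$ be a Lipschitz constant of $J$ and $n=G\gamma/\varepsilon$. In high dimension about $n^2$ subgradients are needed [4], [13], so a method that projects at every step also needs about $n^2$ projections. The best dimension-free improvement we know is due to Thekumparampil, Jain, Netrapalli, and Oh [16]. They use $O(n)$ projections and $O(n^2)$ subgradients, with large constants, and they ask whether fewer projections suffice.

Our main result gives the exact minimax error of deterministic methods, in high dimension, for every prescribed order of the two operations. The optimal algorithm needs no level estimates and no infeasibility detection. For $n>1$, one instance of it finds an $\varepsilon$-solution with fewer than $n$ projections and $2n^2+3n$ subgradients. Like the method of [16], and unlike that of [2], it evaluates $J$ outside $S$.

Section II fixes the setting. Section III presents the algorithm, the main theorem, and a version for arbitrary finite convex objectives. Section IV deals with adaptive and random orders, and Section V with image recovery. Proofs are collected in Appendix A.

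## II. Mathematical foundation

### A. Basic facts

The following facts are standard [15]. The projector $P_S$ satisfies

$$(\forall y\in\mathbb R^N)(\forall x\in S)\quad \langle y-P_Sy\mid P_Sy-x\rangle\ge0,\tag{2}$$

so that $\|y-x\|^2\ge\|P_Sy-x\|^2+\|y-P_Sy\|^2$. The subdifferential $\partial J$ is monotone and bounded on bounded sets. If $x^*$ solves (1), then

$$(\exists\,p\in\partial J(x^*))(\forall x\in S)\quad\langle p\mid x-x^*\rangle\ge0.\tag{3}$$

We identify the Euclidean plane with $\mathbb C$.

### B. Standing assumptions

The function $J\colon\mathbb R^N\to\mathbb R$ is convex, $g$ is a selection of $\partial J$, $S$ is closed and convex, and the solution set $S^*$ is nonempty. We are given $x_0\in S$ and $\gamma>0$ such that $x^*=P_{S^*}x_0$ satisfies $\|x_0-x^*\|\le\gamma$. Lipschitz continuity is assumed only where stated.

### C. Methods and schedules

A method learns about (1) through *subgradient calls* $y\mapsto(J(y),g(y))$ and *projections* $y\mapsto P_Sy$. Each query may be any point of $\mathbb R^N$ and may depend on all earlier answers. After finitely many calls, the method must return a point $\hat x\in S$.

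Its *worst-case error* is the supremum of $J(\hat x)-\alpha^*$ over all $G$-Lipschitz convex $J$, all selections $g$, and all compact convex $S$ with $x_0\in S\subset B(x_0;\gamma)$. The method may use $G$ and $\gamma$.

A *schedule* is a tuple $\mathbf m=(m_1,\dots,m_K)$ of positive integers. A method *follows* $\mathbf m$ if it makes $K$ projections, with at most $m_1$ subgradient calls before the first and at most $m_k$ between the $(k-1)$th and the $k$th. Subgradient calls after the last projection are not restricted.

### D. Two known results

The following results serve as benchmarks and are not used in our proofs.

**Theorem 1** [4], [20] *For $G$-Lipschitz objectives, $S=\mathbb R^N$, and $N$ large, the smallest error that a deterministic method can guarantee with $T$ subgradient calls is $G\gamma/\sqrt{T+1}$.*

**Theorem 2** [16, Alg. 1 and Thm. 1] *Suppose that $S$ lies in a ball on which $J$ is $G$-Lipschitz. Let $n=G\|x_0-x^*\|/\varepsilon$ and $c>0$. The method MOPES finds an $\varepsilon$-solution in $K=\lceil2\sqrt{10+8c}\,n\rceil$ rounds, where round $k$ uses one projection and $\lceil 2Kk^2/(cn^2)\rceil$ subgradient calls.*

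Since $(10+8c)^2/c\ge320$, these parameters amount to more than $6n$ projections and more than $3400n^2$ subgradient calls.

## III. Algorithm

### A. Description

The algorithm is steered by a polygonal line in the plane. A *path* is a sequence $(c_i)_{0\le i\le I}$ in $\mathbb C$ with $|c_0|=1$, $\operatorname{Re}c_0\le0$, and $\operatorname{Re}c_I<0$, in which each edge $\Delta_i=c_i-c_{i-1}=s_i+\mathrm it_i$ is of one of two kinds:

- a *subgradient edge* ($i\in\mathcal G$), for which $\Delta_i\perp c_i$ and $s_i>0$;
- a *projection edge* ($i\in\mathcal P$), for which $|c_i|=|c_{i-1}|$ and $s_i<0$.

The *weight* of the path is

$$W=-\operatorname{Re}c_0-\sum_{i\in\mathcal P}s_i=\sum_{i\in\mathcal G}s_i-\operatorname{Re}c_I>0.\tag{4}$$

**Algorithm 3** Fix a path and $\kappa>0$.

Step 0. Set $\tau=\gamma/\kappa$, $u_0=x_0$, $d_0=0$, and $i=1$.

Step 1. Set $y_i=u_{i-1}+(t_i/s_i)d_{i-1}$.

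Step 2. If $i\in\mathcal G$, set $h_i=\tau g(y_i)$. If $i\in\mathcal P$, set $x_i=P_Sy_i$ and $h_i=2s_i(y_i-x_i)/|\Delta_i|^2$.

Step 3. Set $u_i=u_{i-1}-s_ih_i$ and $d_i=d_{i-1}-t_ih_i$. If $i<I$, increase $i$ by one and go to Step 1.

Step 4. Return $\hat x=-\big((\operatorname{Re}c_0)x_0+\sum_{i\in\mathcal P}s_ix_i\big)/W$.

Only $u_i$, $d_i$, and the running sum in Step 4 are carried from one edge to the next. By (4), $\hat x$ is a convex combination of points of $S$ and is therefore feasible.

**Proposition 4** *If $g(\hat x)$ and $(g(y_i))_{i\in\mathcal G}$ have norm at most $\kappa$, then $J(\hat x)\le\alpha^*+\kappa\gamma/W$.*

It remains to find the heaviest path for a given schedule. For an integer $m\ge1$ and a real $w\ge1$, define

$$\Phi_m(w)=\max_{0\le\theta\le\pi/2}\Big(\big|1-(e^{\mathrm i\theta}\cos\theta)^m\big|+w\cos^m\theta\Big).\tag{5}$$

Clearly $\Phi_m(w)\ge w$. For example,

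$$\Phi_1(w)=\sqrt{w^2+1},\qquad \Phi_2(w)=\frac{w+2\sqrt{w^2+3}}3,\qquad\lim_{m\to\infty}\Phi_m(w)=w+2.$$

**Proposition 5** *There exist $\theta\in\,]0,\pi/4]$ and angles $\varphi_j=\varphi_0-j\theta$ with $0<\varphi_{m+1}<\varphi_m\le\pi/2<\varphi_0<\pi$ such that, for $\rho=\cos^m\theta$,*

$$\sin\varphi_0=\rho\sin\varphi_m\quad\text{and}\quad\sin\varphi_{m+1}=w\sin\theta.\tag{6}$$

*For such angles, $\Phi_m(w)=\rho w+\rho\cos\varphi_m-\cos\varphi_0$.*

Given a schedule $\mathbf m$, put $w_{K+1}=1$ and $w_k=\Phi_{m_k}(w_{k+1})$. For each $k$, take $\theta$, $(\varphi_j)$, and $\rho=\rho_k$ from Proposition 5 applied to $(m_k,w_{k+1})$. Block $k$ consists of the vertices

$$r_k(\cos\theta)^je^{\mathrm i\varphi_j}\quad(0\le j\le m_k),\qquad\text{where } r_1=1,\quad r_{k+1}=\rho_kr_k.\tag{7}$$

List the blocks in order and append the vertex $-r_{K+1}$.

Inside a block, $\Delta_i=-\mathrm i(\tan\theta)c_i$. Hence $\Delta_i\perp c_i$ and $s_i=|\Delta_i|\sin\varphi_j>0$, where $\varphi_j$ is the argument of $c_i$. The edge that leaves a block preserves the modulus and takes a nonnegative real part to a negative one. We have thus defined a path, which we call the *path of* $\mathbf m$. Its weight is $\sum_kr_k(w_k-\rho_kw_{k+1})+r_{K+1}=w_1$, that is,

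$$W(\mathbf m)=\Phi_{m_1}\circ\Phi_{m_2}\circ\cdots\circ\Phi_{m_K}(1).\tag{8}$$

### B. Main result

**Theorem 6** *Let $\mathbf m=(m_1,\dots,m_K)$ be a schedule and $T=m_1+\dots+m_K$.*

*(i) Suppose that $J$ is $G$-Lipschitz. Run along the path of $\mathbf m$ with $\kappa=G$, Algorithm 3 follows $\mathbf m$ and returns $\hat x\in S$ such that*

$$J(\hat x)\le\alpha^*+\frac{G\gamma}{W(\mathbf m)}.$$

*(ii) If $N\ge2(T+K)+3$, every deterministic method that follows $\mathbf m$ has worst-case error at least $G\gamma/W(\mathbf m)$.*

For $m_k\equiv1$ the minimax error is $G\gamma/\sqrt{T+1}$, as in Theorem 1. As all the $m_k$ tend to infinity, it tends to $G\gamma/(2K+1)$.

### C. Implementation

#### C.1 Choice of the schedule

The path does not depend on $J$ or $S$. It can be computed beforehand by solving one scalar equation per block, as in the proof of Proposition 5. Equal blocks lead to an explicit count.

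**Corollary 7** *Suppose that $J$ is $G$-Lipschitz and $n=G\gamma/\varepsilon>1$. For every integer $m\ge1$, Algorithm 3, run as in Theorem 6(i) with $m_k\equiv m$, finds an $\varepsilon$-solution with*

$$K=\Big\lceil\frac{n-1}2+\frac{n^2-1}m\Big\rceil\ \text{ projections and }\ mK\ \text{ subgradient calls.}\tag{9}$$

#### C.2 Unknown Lipschitz constant

In [2], $J$ need not be globally Lipschitz and no Lipschitz constant is supplied. Proposition 4 suits this situation, because its hypothesis can be checked after a run.

For $m\ge2$, let $\Gamma_m$ be the path built as in (7) from $m$ blocks of $m$ edges, with $\varphi_0=3\pi/4$, $\theta=\pi/(2m)$, and $\rho=\cos^m\theta$ in every block, and with last vertex $-\rho^m$.

**Algorithm 8** Fix $\varepsilon>0$.

Step 0. Set $m=2$.

Step 1. Run Algorithm 3 from $x_0$ along $\Gamma_m$ with $\kappa=0.7\,m\varepsilon/\gamma$.

Step 2. If $g(\hat x)$ and all subgradients of this run have norm at most $\kappa$, return $\hat x$. Otherwise double $m$ and go to Step 1.

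**Theorem 9** *Under the standing assumptions alone, Algorithm 8 terminates with an $\varepsilon$-solution. It uses fewer than $6n$ projections and $14n^2$ subgradient calls, where $n=\max\{1,G\gamma/\varepsilon\}$ and $G$ is the supremum of the norms of the subgradients of $J$ on $B(x^*;3\gamma)$.*

This gives the conclusion of [2, Thm. 4] from the same distance bound that its implementation requires. Compactness is not needed, and the number of projections is linear in $1/\varepsilon$.

### D. Comparisons with existing methods

The table lists guarantees for accuracy $\varepsilon$ when $J$ is $G$-Lipschitz and $n=G\gamma/\varepsilon>1$. Asymptotic entries refer to $n\to\infty$.

| Method | Projections | Subgradient calls |
|---|---|---|
| Projected subgradient, optimal steps [19] | $\lceil n^2-1\rceil$ | $\lceil n^2-1\rceil$ |
| MOPES, parameters of Theorem 2 | $>6n$ | $>3400n^2$ |
| Corollary 7, $m=\lceil2n+2\rceil$ | $<n$ | $<2n^2+3n$ |
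| Corollary 7, $m=o(n)$ | $(1+o(1))n^2/m$ | $(1+o(1))n^2$ |
| Corollary 7, $m/n\to\infty$ | $(1/2+o(1))n$ | $(1/2+o(1))mn$ |
| Theorem 12 (expected error) | $\le2n+2\ln n$ | $<n^2$ on average |
| Any deterministic method, $N$ large | $\ge(n-1)/2$ | $\ge n^2-1$ |

The level methods of [5], [8] have $O(\varepsilon^{-2})$ efficiency estimates but access $S$ at every iteration. MOPES combines Moreau smoothing with Lan's gradient sliding [6], for which a parameter-free form was given recently in [18]. The methods of [10], [14] avoid most or all projections, but require other information about $S$.

Several of our tools have precedents. The update on a projection edge is a reflection, as in Peaceman–Rachford splitting [9]. Matching a quadratic certificate with a worst-case instance is the approach of performance estimation [3], [4]. The lower bounds use the resisting oracle of [13]. Lower bounds of order $1/\varepsilon$ for alternating access to Lipschitz summands appear in [1], [17], and a factor of the form $1/(2K+1)$ is familiar from linear operator equations [12]. To our knowledge, the planar paths, formula (8), and the matching instances are new.

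## IV. Orders that are not prescribed

### A. Adaptive orders

Theorem 6(ii) does not cover a method that decides from its observations when to project. A trade-off persists for such methods.

**Theorem 10** *Let $T,K\ge1$, $A=2K+1$, and $N\ge2T+4K+3$. A deterministic method that makes at most $T$ subgradient calls and $K$ projections, in any adaptive order, has worst-case error at least*

$$G\gamma\,\max\left\{\frac1{\sqrt{T+1}},\ \sqrt{\frac1{A^2}+\frac1{4T+A^2}}\right\}.$$

A method that never projects must return $x_0$, so its worst-case error is $G\gamma$. Accuracy $\varepsilon$ therefore requires $K\ge(n-1)/2$ and $T\ge n^2-1$, which are the two quantities in (9). This answers the question of [16] for deterministic methods, including the constant.

The two limits cannot be approached together: if $A\sim n$ and $T\sim n^2$, the error is at least $(\sqrt{6/5}-o(1))\varepsilon$. Moreover, if accuracy $\varepsilon$ is reached with $A\le(1+\eta)n$, then

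$$4T\ge\frac{n^2}{2\eta}-(1+\eta)^2n^2 .$$

Corollary 7 with $m=\lceil2n/\eta\rceil$ gives $A\sim(1+\eta)n$ and $T\sim(1+1/\eta)n^2$. Its dependence on small $\eta$ thus has the right order among all deterministic methods.

### B. Random orders

With about $2n$ projections, (9) calls for about $4n^2/3$ subgradients. Random block lengths bring this down to $n^2$ on average.

**Algorithm 11** Fix $\varepsilon>0$ with $n=G\gamma/\varepsilon\ge1$.

Step 0. Set $\eta=\varepsilon/G^2$, $\nu_1=n$, $h_1=0$, and $k=1$.

Step 1. Set $\mu_k=\nu_k-1/2$ and $\nu_{k+1}=\sqrt{\nu_k^2-\mu_k}$. Independently of the past, draw $L_k$ from the geometric law on $\{0,1,\dots\}$ with mean $\mu_k$.

Step 2. Starting from $x_{k-1}+h_k$, apply $L_k$ times the map $y\mapsto y-\eta g(y)+h_k$. Call the result $y_k$.

Step 3. Set $z_k=y_k-(\mu_k+1)h_k$, $x_k=P_Sz_k$, and $h_{k+1}=(x_k-z_k)/\mu_k$.

Step 4. If $\nu_k>1$, increase $k$ by one and go to Step 1. Otherwise set $K=k$ and return $\hat x=\big(\sum_{l=1}^K\mu_lx_l+\nu_{K+1}^2x_K\big)/n^2$.

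**Theorem 12** *If $J$ is $G$-Lipschitz, Algorithm 11 returns $\hat x\in S$ with $\mathsf E J(\hat x)\le\alpha^*+\varepsilon$. It makes $K\le2n+2\ln n$ projections, and its expected number of subgradient calls is less than $n^2$.*

Skipping projections at random with a correction term is the idea of ProxSkip [11], which was analyzed for smooth strongly convex objectives. Geometric block lengths are used in [7]. What we add is the decreasing sequence $(\mu_k)$ and the scaling of $h_k$, which give the constant $1$ for nondifferentiable objectives.

## V. Application to image recovery

Both objectives studied in [2] are defined everywhere and have explicit Lipschitz constants. The discrete total variation of an image $x$ with $N$ pixels is a sum of at most $N$ seminorms whose squares add up to at most $8\|x\|^2$. It is therefore $\sqrt{8N}$-Lipschitz. The minimax criterion $x\mapsto\max_id(x,S_i)$ is $1$-Lipschitz. Corollary 7 and Theorem 12 apply to both.

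For example, let $n=1001$. The optimally tuned projected subgradient method uses $1{,}002{,}000$ projections and as many subgradients. Algorithm 3 with $m=200$ gives the same guarantee with $5510$ projections and $1{,}102{,}000$ subgradients. These are worst-case counts; we have not run numerical experiments.

## VI. Conclusion

For Lipschitz convex objectives in high dimension, formula (8) gives the exact minimax error of deterministic methods under every prescribed schedule, and Algorithm 3 attains it. For adaptive deterministic orders, we have found the best leading constant for each operation separately and shown that the two cannot be attained together. The exact joint trade-off for adaptive or random orders remains open, and we prove no lower bound for randomized methods.

## Appendix A – Proofs

We write $J_0=J-\alpha^*$.

*Proof of Proposition 4:* For $c\in\mathbb C$, write $c\otimes v=((\operatorname{Re}c)v,(\operatorname{Im}c)v)$ and $c\cdot(u,d)=(\operatorname{Re}c)u+(\operatorname{Im}c)d$. Fix $p\in\mathbb R^N$ with $\|p\|\le\kappa$, and set

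$$Z_i=(u_i-x^*,d_i)+\tau c_i\otimes p,\qquad E_i=\|Z_i\|^2+\tau^2|c_i|^2(\kappa^2-\|p\|^2)\ge\|Z_i\|^2.$$

Since $|c_0|=1$ and $\tau\kappa=\gamma$,

$$E_0\le2\gamma^2+2\tau(\operatorname{Re}c_0)\langle p\mid x_0-x^*\rangle.\tag{A1}$$

We have $Z_i=Z_{i-1}-\Delta_i\otimes(h_i-\tau p)$ and

$$\Delta_i\cdot Z_{i-1}=s_i(y_i-x^*)+\tau\langle\Delta_i\mid c_{i-1}\rangle p.\tag{A2}$$

Therefore $\|Z_i\|^2-\|Z_{i-1}\|^2=-\langle h_i-\tau p\mid D_i\rangle$, where $D_i=2\Delta_i\cdot Z_{i-1}-|\Delta_i|^2(h_i-\tau p)$.

If $i\in\mathcal G$, then $\langle\Delta_i\mid c_{i-1}\rangle=-|\Delta_i|^2$ and $|c_i|^2=|c_{i-1}|^2-|\Delta_i|^2$. Thus $D_i=2s_i(y_i-x^*)-|\Delta_i|^2(h_i+\tau p)$, and

$$E_i-E_{i-1}=-2\tau s_i\langle g(y_i)-p\mid y_i-x^*\rangle+\tau^2|\Delta_i|^2\big(\|g(y_i)\|^2-\kappa^2\big).\tag{A3}$$

If $i\in\mathcal P$, then $\langle\Delta_i\mid c_{i-1}\rangle=-|\Delta_i|^2/2$. Thus $D_i=2s_i(x_i-x^*)$, and (2) gives

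$$E_i-E_{i-1}\le2\tau s_i\langle p\mid x_i-x^*\rangle.\tag{A4}$$

Now take $p=g(\hat x)$ and put $\delta=\langle p\mid\hat x-x^*\rangle-J_0(\hat x)\ge0$. For $i\in\mathcal G$,

$$\langle g(y_i)\mid y_i-x^*\rangle\ge J_0(y_i)\ge J_0(\hat x)+\langle p\mid y_i-\hat x\rangle,$$

so $\langle g(y_i)-p\mid y_i-x^*\rangle\ge-\delta$. Add (A1), (A3), and (A4), and use $\sum_{\mathcal G}s_i\le W$. We obtain

$$0\le E_I\le2\gamma^2-2\tau W\langle p\mid\hat x-x^*\rangle+2\tau W\delta=2\gamma^2-2\tau WJ_0(\hat x).\qquad\blacksquare$$

*Proof of Proposition 5:* For $0<\theta\le\operatorname{arccot}w$, put $\varphi_m=\theta+\arcsin(w\sin\theta)$ and $\varphi_0=\varphi_m+m\theta$. Then $\varphi_m$ increases from $0$ to $\pi/2$, and the second equation in (6) holds. Let $\bar\theta$ be the largest such $\theta$ for which $\varphi_0\le\pi$.

The function $F(\theta)=\sin\varphi_0-\cos^m\theta\,\sin\varphi_m$ is positive for small $\theta$. At $\bar\theta$ there are two cases. If $\varphi_0=\pi$, then $F(\bar\theta)<0$. Otherwise $\varphi_m=\pi/2$ and $m\bar\theta\le\pi/2$, so $F(\bar\theta)=\cos m\bar\theta-\cos^m\bar\theta\le0$. Hence $F$ has a zero in $]0,\bar\theta]$. At this zero $0<\sin\varphi_0<\sin\varphi_m$, which forces $\pi/2<\varphi_0<\pi$.

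Put $\omega=\sin\varphi_1/\sin\theta$. Expanding $\sin(\varphi_0-\theta)$ and $\sin(\varphi_m-\theta)$ and using (6), we get

$$\omega-\rho w=\rho\cos\varphi_m-\cos\varphi_0=|\rho e^{\mathrm i\varphi_m}-e^{\mathrm i\varphi_0}|=|1-\rho e^{\mathrm im\theta}|.$$

Thus $\omega\le\Phi_m(w)$.

For the reverse inequality we introduce numbers that will also define the worst-case instance. Start from $b_1=\beta_1=1$ and, for $1\le j\le m$, set

$$a_j=-b_j\tan\theta\cot\varphi_j,\quad\xi_j=\frac{\beta_j}{b_j},\quad b_{j+1}=\sqrt{b_j^2-a_j^2},\quad\beta_{j+1}=\beta_j-a_j\xi_j.\tag{A5}$$

These are well defined because $1\mp a_j/b_j=\sin\varphi_{j\mp1}/(\cos\theta\sin\varphi_j)>0$. Taking products gives

$$\beta_j=\frac{\sin\varphi_0}{\cos^{j-1}\theta\,\sin\varphi_{j-1}}>0,\qquad b_j^2=\frac{\beta_j\sin\varphi_j}{\cos^{j-1}\theta\,\sin\varphi_1}>0.$$

It follows that $\xi_j^2=\omega\sin\varphi_0\,(\cot\varphi_j-\cot\varphi_{j-1})$. By (6), $\sum_j\xi_j^2=\omega(\omega-\rho w)$ and $b_{m+1}^2=w/(\rho\omega)$. Consequently

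$$\beta_{m+1}=1\quad\text{and}\quad\sum_{j=1}^m\xi_j^2+\frac{w^2}{b_{m+1}^2}=\omega^2.\tag{A6}$$

Let $\theta'\in[0,\pi/2]$, $\rho'=\cos^m\theta'$, and $\ell=|1-\rho'e^{\mathrm im\theta'}|$. Put $c_j=c_0(e^{\mathrm i\theta'}\cos\theta')^j$, where $c_0$ has modulus $\omega$ and is rotated so that $c_m-c_0=\omega\ell$. Let $Q_j=b_{j+1}^2|c_j|^2+2\beta_{j+1}\operatorname{Re}c_j$. Since $c_j-c_{j-1}\perp c_j$,

$$0\le|\xi_j-b_j(c_j-c_{j-1})+a_jc_j|^2=\xi_j^2+Q_{j-1}-Q_j.$$

Summing over $j$ and using (A6), we find

$$0\le2\omega^2-\frac{w^2}{b_{m+1}^2}-b_{m+1}^2\omega^2\rho'^2-2\omega\ell\le2\omega(\omega-\rho'w-\ell).$$

Hence $\Phi_m(w)=\omega$. $\blacksquare$

Both lower bounds rest on the following lemma.

**Lemma 13** *Consider a deterministic method that makes exactly $K\ge1$ projections, the last being call number $I$. The index $I$ may depend on the run, but always $2I+3\le N$. Suppose that real numbers $a_i,\xi_i$ are attached to each call $i\le I$ by a rule that depends only on the kinds of the first $i$ calls. Assume that always $\sum_{i\le I}a_i^2<1$, and put*

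$$b_i=\Big(1-\sum_{l<i}a_l^2\Big)^{1/2},\qquad\beta_i=1-\sum_{l<i}a_l\xi_l.$$

*Assume also that, in every run,*

- *$0<\beta_i\le b_i\xi_i$ whenever call $i\le I$ is a subgradient call;*
- *$\beta_{i+1}=1$ whenever call $i$ is a projection;*
- *$\sum_{i\le I}\xi_i^2+b_{I+1}^{-2}\le R^2$.*

*Then the worst-case error of the method is at least $G\gamma/R$.*

*Proof:* We may take $G=1$ and $x_0=0$. Fix $\delta>0$ and put $\lambda=\gamma/\sqrt{R^2+\delta^2}$. We first describe an instance in terms of orthonormal vectors $e_1,\dots,e_{I+2}$, and then choose these vectors during the run.

Treat $I+1$ as one more subgradient index, with $a_{I+1}=b_{I+1}$ and $\xi_{I+1}=1/b_{I+1}$. Note that $\beta_{I+1}=1$. Put $a_{I+2}=1/\delta$ and $\xi_{I+2}=-\delta$. For each subgradient index $i$, define

$$\ell_i(x)=\lambda+\sum_{l<i}a_l\langle e_l\mid x\rangle+\frac{\beta_i}{\xi_i}\langle e_i\mid x\rangle.$$

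These functions are $1$-Lipschitz, because $0<\beta_i/\xi_i\le b_i$. Let $J=\max\{0,\max_i\ell_i\}$, and let $g(x)$ be the gradient of the first maximal piece, with the zero function listed first.

Cut $\{1,\dots,I+2\}$ after each projection index. This gives $K+1$ intervals, the last being $\{I+1,I+2\}$. Let $q_k$ be the sum of $a_ie_i$ over the $k$th interval, and put

$$V=\{q_1,\dots,q_{K+1}\}^\perp,\qquad S=V\cap B(0;\gamma),\qquad\bar x=-\lambda\sum_{i\le I+2}\xi_ie_i.$$

On each interval $\sum a_i\xi_i=0$, and $\|\bar x\|\le\gamma$. Hence $\bar x\in S$. Every $\ell_i$ vanishes at $\bar x$, so $\alpha^*=0$.

When the method submits its $i$th query $y_i$, with $i\le I$, choose $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and $y_1,\dots,y_i$. All later vectors $e_l$ will also be orthogonal to $y_i$.

- If the call is a subgradient call, then $\ell_l(y_i)=\ell_i(y_i)$ for every subgradient index $l>i$. The later pieces therefore affect neither $J(y_i)$ nor $g(y_i)$.
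- If it is the $k$th projection, then $y_i\perp q_l$ for $l>k$. The vectors $q_l$ are mutually orthogonal and $P_S=P_{B(0;\gamma)}\circ P_V$, so $P_Sy_i$ depends only on $q_1,\dots,q_k$.

In both cases the answer is determined by data of index at most $i$, and it is correct for the final instance.

After call $I$, choose $e_{I+1}$ orthogonal to all earlier vectors and queries. This fixes $J$ and $g$. The remaining subgradient calls, and hence the output $\hat x$, do not depend on $e_{I+2}$. Choose $e_{I+2}$ orthogonal to $e_1,\dots,e_{I+1}$, $y_1,\dots,y_I$, and $\hat x$, which is possible because $N\ge2I+3$.

Since $\hat x\in S$, we have $0=\sum_k\langle q_k\mid\hat x\rangle=\sum_{i\le I+1}a_i\langle e_i\mid\hat x\rangle$. Therefore $J(\hat x)\ge\ell_{I+1}(\hat x)=\lambda$. Let $\delta\downarrow0$. $\blacksquare$

*Proof of Theorem 6:* (i): Combine Proposition 4 with (8).

(ii): By adding calls whose answers are ignored, we may assume that block $k$ has exactly $m_k$ subgradient calls. Then $I=T+K$ in Lemma 13. Attach $(0,0)$ to every projection.

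Let $B_k$ be the value of $b_i$ at the start of block $k$, so that $B_1=1$, and let $B_{K+1}=b_{I+1}$. To the $j$th subgradient call of block $k$, attach $(B_ka_j,\xi_j/B_k)$, where $a_j,\xi_j$ are given by (A5) for $(m_k,w_{k+1})$. The first two conditions of the lemma follow from (A5) and (A6). By (A6), block $k$ contributes

$$\frac{w_k^2}{B_k^2}-\frac{w_{k+1}^2}{B_{k+1}^2}$$

to $\sum_i\xi_i^2$. The sum telescopes and $w_{K+1}=1$, so the third condition holds with $R=w_1=W(\mathbf m)$. $\blacksquare$

*Proof of Corollary 7:* Let $H(w)=w^2/m+w/2$. It is enough to show that $H(\Phi_m(w))\ge H(w)+1$ for $w\ge1$, since then $H(W(\mathbf m))\ge H(1)+K\ge H(n)$. For $m=1$ this follows from $\Phi_1(w)^2=w^2+1$.

Let $m\ge2$ and $0<t<1$. Put $\theta=(4/m)\arctan t$ and $\rho=\cos^m\theta$. By subadditivity of $\tanh$ and convexity of $\tan$,

$$\sigma:=\frac{1-\rho}{1+\rho}=\tanh\Big(-\frac m2\ln\cos\theta\Big)\le m\tan^2\frac\theta2\le\frac{4t^2}m.\tag{A7}$$

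Choose $t\in\,]0,1[$ such that $w+t=m(1-t)/(4t)$. This equation is equivalent to $H(w+2t)=H(w)+1$. We have

$$|1-\rho e^{\mathrm im\theta}|\ge(1+\rho)\sin\frac{m\theta}2=(1+\rho)\frac{2t}{1+t^2}$$

and $2/(1+\rho)=1+\sigma$. Therefore

$$\frac{\Phi_m(w)-w-2t}{1+\rho}\ge\frac{2t}{1+t^2}-t-\sigma(w+t)\ge\frac{t(1-t^2)}{1+t^2}-t(1-t)\ge0.\qquad\blacksquare$$

*Proof of Theorem 9:* Apply (A7) with $t=\tan(\pi/8)$. Since $\cos\theta\le e^{-\theta^2/2}$, we also have $\rho^m\le e^{-\pi^2/8}$. The weight of $\Gamma_m$ thus satisfies

$$W=\frac{1+\rho}{\sqrt2}\cdot\frac{1-\rho^m}{1-\rho}+\rho^m\ge\frac{(1-e^{-\pi^2/8})\,m}{4\sqrt2\tan^2(\pi/8)}>0.7\,m.$$

By Proposition 4, any point returned at Step 2 is an $\varepsilon$-solution.

We show next that the test at Step 2 succeeds as soon as $\kappa\ge G$. In the proof of Proposition 4, take $p$ from (3). As long as the computed subgradients have norm at most $\kappa$, the relations (A1), (A3), (A4) and the monotonicity of $\partial J$ give $\|Z_i\|^2\le E_i\le2\gamma^2$. On a subgradient edge of $\Gamma_m$ we have $s_i\ge|\Delta_i|/\sqrt2$ and $|\Delta_i|\le\sin\theta\le1/\sqrt2$. Hence (A2) yields

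$$\|y_i-x^*\|\le\sqrt2\,\big(\|Z_{i-1}\|+|\Delta_i|\gamma\big)\le3\gamma.$$

Thus $\|g(y_i)\|\le G\le\kappa$, and by induction these bounds hold throughout the run. They also give $\|u_I-x^*\|\le\|Z_I\|+\gamma\le3\gamma$.

The vector $c_i\cdot(u_i,d_i)$ changes by $s_iy_i-\langle c_i\mid\Delta_i\rangle h_i$ along edge $i$. This change equals $s_iy_i$ if $i\in\mathcal G$ and $s_ix_i$ if $i\in\mathcal P$. As $c_I$ is real and negative, summation gives

$$W\hat x=\sum_{i\in\mathcal G}s_iy_i+|c_I|u_I.$$

By (4), $\hat x\in B(x^*;3\gamma)$, so $\|g(\hat x)\|\le\kappa$ and the test succeeds.

The last value $M$ of $m$ is therefore at most $20n/7$. A run uses $m$ projections and $m^2+1\le5m^2/4$ subgradient calls. The totals are at most $2M<6n$ and $5M^2/3<14n^2$. $\blacksquare$

*Proof of Theorem 10:* We may assume that exactly $K$ projections are made. Attach $(a,\xi)=(0,1)$ to the subgradient calls and $(0,0)$ to the projections. Lemma 13 then gives the first bound.

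If $A^2\ge2T+1$, the first bound implies the second, because

$$\frac1{2T+1}+\frac1{6T+1}\le\frac1{T+1}\qquad(T\ge1).$$

So assume $A^2\le2T$, and put $\chi=A^2/(2T+A^2)\le1/2$ and $\vartheta_j=\sqrt{2j/A}$. By adding at most $K$ ignored calls, we may assume that each projection is immediately preceded by a subgradient call. Then $I\le T+2K$.

Consider the block in which $j$ projections remain, where $j=K,\dots,1$. It starts with $b^2=(2j+1)/A$ and $\beta=1$. Attach

- $\big(A^{-1/2},(1-\chi\vartheta_j)A^{1/2}\big)$ to its first subgradient call, after which $b=\vartheta_j$ and $\beta=\chi\vartheta_j$;
- $(0,\chi)$ to each further subgradient call, for which $b\xi=\beta$;
- $\big(A^{-1/2},-(1-\chi\vartheta_j)A^{1/2}\big)$ to its projection, after which $b^2=(2j-1)/A$ and $\beta=1$.

At the first call of the block, $b\xi\ge\sqrt{2j+1}-\sqrt{2j}/2\ge1=\beta$. The first two conditions of Lemma 13 therefore hold, and $b_{I+1}^2=1/A$.

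We have $\sum_j\vartheta_j^2=K(K+1)/A\le A/4$. By concavity of the square root and $A\ge3$,

$$\sum_j\vartheta_j\ge\frac A2\int_{1/A}^1\sqrt s\,ds\ge\frac A4.$$

The sum in the third condition is thus at most

$$T\chi^2+A+2A\sum_j(1-\chi\vartheta_j)^2\le A^2-\chi A^2+\chi^2\Big(T+\frac{A^2}2\Big)=\Big(\frac1{A^2}+\frac1{4T+A^2}\Big)^{-1}.\qquad\blacksquare$$

*Proof of Theorem 12:* The recursion gives $\nu_{k+1}^2=\mu_k^2+1/4$. Hence $\mu_k>0$ for all $k$, and

$$\mu_{k+1}(\mu_{k+1}+1)=\mu_k^2.\tag{A8}$$

If $\nu_k\ge1$, then

$$\nu_k-\nu_{k+1}\ge\frac12-\frac1{8\mu_k}\ge\frac{\nu_k}{2\nu_k+2}.$$

The concave function $\nu\mapsto2\nu+2\ln\nu$ therefore drops by at least $1$ at such a step. Since $\nu_{K-1}>1$ when $K\ge2$, we get $K\le2n+2\ln n$.

Put $\zeta=\nu_{K+1}^2$. Then $\sum_k\mu_k+\zeta=n^2$. This shows that $\hat x\in S$ and that the expected number $\sum_k\mu_k$ of subgradient calls is less than $n^2$. Moreover $\zeta=\mu_K^2+1/4\le1/2$, so $\zeta^2+\mu_K^2\le\zeta$.

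Fix a block $k$, condition on the past, and drop the index from $h_k,\mu_k,L_k$. Let $v_j+h$ be the point obtained after $j$ applications of the map in Step 2, so that $v_0=x_{k-1}$. Then $v_{j+1}=v_j+h-\eta g(v_j+h)$, and

$$\|v_{j+1}-x^*\|^2-\|v_j-x^*\|^2\le2\langle h\mid v_j-x^*\rangle+\|h\|^2-2\eta J_0(v_j+h)+\eta^2G^2.$$

Multiply by $\mathsf P(L>j)=\mu\,\mathsf P(L=j)$ and sum over $j$. All sums and expectations converge, because the iterates are bounded by polynomials in the block lengths. Since $z_k=v_L-\mu h$, we obtain, conditionally on the past,

$$\mathsf E\big[\|z_k-x^*\|^2+2\eta\mu J_0(y_k)\big]\le\|x_{k-1}-x^*\|^2+\mu(\mu+1)\|h\|^2+\mu\eta^2G^2.$$

By (2), $\|z_k-x^*\|^2\ge\|x_k-x^*\|^2+\mu_k^2\|h_{k+1}\|^2$. In view of (A8) and $h_1=0$, these inequalities telescope to

$$\mathsf E\Big[\|x_K-x^*\|^2+\mu_K^2\|h_{K+1}\|^2+2\eta\sum_k\mu_kJ_0(y_k)\Big]\le\gamma^2+\eta^2G^2\sum_k\mu_k.\tag{A9}$$

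Next, $\mu_ky_k=\mu_kx_k-\mu_k^2h_{k+1}+\mu_k(\mu_k+1)h_k$. Using (A8) again,

$$n^2\hat x=\sum_k\mu_ky_k+\zeta x_K+\mu_K^2h_{K+1}.$$

Let $p=g(\hat x)$. Apply the subgradient inequality at $\hat x$ to the points $y_k$ and $x^*$, with weights $\mu_k$ and $\zeta$. This gives

$$n^2J_0(\hat x)\le\sum_k\mu_kJ_0(y_k)+\big\langle p\mid\zeta(x_K-x^*)+\mu_K^2h_{K+1}\big\rangle.$$

After multiplication by $2\eta$, the last term is at most

$$\|x_K-x^*\|^2+\mu_K^2\|h_{K+1}\|^2+\eta^2G^2(\zeta^2+\mu_K^2).$$

Together with (A9), this yields $2\eta n^2\,\mathsf EJ_0(\hat x)\le\gamma^2+\eta^2G^2n^2=2\gamma^2$. Since $\eta n^2=\gamma^2/\varepsilon$, we conclude that $\mathsf EJ_0(\hat x)\le\varepsilon$. $\blacksquare$
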